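# DISTRIBUTION-FREE ASYMPTOTIC PERFORMANCE OF LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear discriminant analysis (LDA) after a random projection from dimension $p$ to dimension $d$. Its limiting error is known for Gaussian classes with a common, known covariance and $d$ proportional to $p$. We determine the asymptotic law of the error for arbitrary class distributions: it is that of a ridge discriminant whose direction carries an explicit Gaussian perturbation. The projection needs four moments, and the only growth condition is that one effective dimension $N$ diverges. If the projection has all moments, our formula for the mean error is accurate to $N^{-1/2+o(1)}$ uniformly over all data distributions, and this exponent is optimal. Finally, we characterize when the error has a deterministic equivalent and show that the Gaussian formula can fail for independent bounded features.

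## 1. INTRODUCTION

LDA assigns a label by thresholding a linear score built from the class means and the inverse of a covariance matrix. In high dimension this inverse is costly or unavailable, and a common remedy is to compress the data with a random matrix first. Choosing the reduced dimension then requires an accurate prediction of the error.

Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini [1] gave such a prediction for Gaussian classes, and ensembles of projections were treated in [2]. For general data, Durrant and Kabán [3] obtained upper bounds from the probability that a projection flips a label. A footnote in [1] suggests that Gaussianity can be relaxed because the score is asymptotically normal. For unprojected classifiers, this kind of universality is known to fail [4, 5].

The matrix that governs the problem is the sketched inverse. Its first-order equivalence with a ridge inverse is proved in [6, 7]. That suffices for Gaussian data, but general data require the law of the score at each test point. Several works bear on this law.

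- Yang [8] proves a central limit theorem for resolvent bilinear forms at nonzero spectral parameters, with a variance of the same structure as ours. It assumes proportional dimensions, a bounded regular spectrum and more than eight moments.
- Han and Xu [9] approximate Lipschitz functionals of the ridgeless interpolator by a Gaussian sequence model. They assume proportional dimensions, a well-conditioned covariance, sub-Gaussian entries and positive noise.
- Seth, Jain and Tomar [10] derive the mean square of the sketching noise averaged over a data set. They also fit numerically a variance for individual scores, which agrees with (4) below when $\kappa=0$.

In this paper, we prove a normal approximation for the projected score that is uniform in the test point, the spectrum and the aspect ratio, with a nearly optimal rate. It yields the asymptotic law of the error with no assumption on the data. The proof exposes the rows of the projection one at a time, an interpolation idea due to Cheng and Montanari [11]. We reduce that interpolation to a closed recursion and combine it with a smoothing argument in the manner of Bolthausen [12].

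Section 2 describes the classifier. Section 3 contains the results, proofs and examples, and Section 4 concludes.

## 2. PROJECTED LINEAR DISCRIMINANT ANALYSIS FOR GENERAL DATA

### 2.1. Linear discriminant analysis

Let $P_0,P_1$ be any two probability laws on $\mathbb R^p$. The classifier is given vectors $\mu_0\ne\mu_1$, a matrix $C\succeq0$ of rank greater than $d$, and priors $\pi_0,\pi_1>0$. These inputs need not be the true statistics. Put $\mu=\mu_0-\mu_1$, $\bar\mu=(\mu_0+\mu_1)/2$ and $\ell=\log(\pi_0/\pi_1)$. A direction $\beta$ has class-conditional errors

$$\epsilon_0(\beta)=P_0\big[(x-\bar\mu)^\top\beta+\ell\le0\big],\qquad \epsilon_1(\beta)=P_1\big[(x-\bar\mu)^\top\beta+\ell>0\big].$$

### 2.2. Random projections

Projected LDA with $W\in\mathbb R^{d\times p}$ uses the direction

$$\beta_W=W^\top(WCW^\top)^{+}W\mu,$$

where $+$ denotes the pseudoinverse. Let $\delta>0$ solve $\operatorname{tr}C(C+\delta I)^{-1}=d$, and define

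$$R=(C+\delta I)^{-1},\qquad w=R\mu,\qquad \Delta^2=\mu^\top R\mu,\qquad N=\delta\operatorname{tr}CR^2. \tag{1}$$

For $P_i=\mathcal N(\mu_i,C)$, Proposition 1 of [1] states that

$$\epsilon_i(\beta_W)-\Phi\Big[-\frac\Delta2+\frac{(-1)^{i+1}\ell}{\Delta}\Big]\to_{prob.}0. \tag{2}$$

Its hypotheses are that $\liminf d/p>0$, that $\|\mu\|$ and $\|C\|$ are bounded, and that the entries of $W$ have more than four moments.

## 3. MAIN RESULTS

### 3.1. Technical assumptions

We consider any sequence of problems satisfying two conditions.

**Assumption 1** (Growth rate). *$N\to\infty$.*

The numbers $t_j=\lambda_j(C)/(\lambda_j(C)+\delta)$ satisfy $\sum t_j=d$ and $\sum t_j(1-t_j)=N$. Hence $N\le d(1-d/p)$, with the same order when $C$ has bounded condition number. In that case Assumption 1 only asks that $d$ and $p-d$ diverge. Section 3.4 shows that it cannot be dropped.

**Assumption 2** (Projection matrix). *$W=Z/\sqrt p$, where the entries of $Z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth cumulant $\kappa=\mathbb EZ_{11}^4-3$. If the entries are random signs ($\kappa=-2$), we also require*

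$$\limsup\ \frac Nd\,\min\Big(1,\frac{2\|w\|_\infty^2}{\|w\|^2}\Big)<1 .$$

The last condition is automatic when $\liminf d/p>0$. To see its role, set

$$\Gamma(u,v)=\|u\|^2\|v\|^2+(u^\top v)^2,\qquad \Xi(u,v)=\sum_ju_j^2v_j^2 .$$

For a row $z$ of $Z$, the variance of $(z^\top u)(z^\top v)$ is $\Gamma+\kappa\Xi$. Taking random signs shows $\Xi\le\Gamma/2$. For unit vectors we also have $\Xi\le\Gamma\|v\|_\infty^2$. Thus, for $v=w/\|w\|$ and uniformly over unit vectors $u$,

$$\Gamma(u,v)+\kappa\frac Nd\,\Xi(u,v)\asymp1. \tag{3}$$

### 3.2. Asymptotic performance

Let $\beta_G\sim\mathcal N(w,\Omega)$, where

$$\Omega=\delta^2R\Big[\frac{\|w\|^2I+ww^\top}{N}+\frac\kappa d\operatorname{diag}(w_1^2,\dots,w_p^2)\Big]R. \tag{4}$$

This matrix is positive definite by (3). The mean error of $\beta_G$ is

$$\bar\epsilon_i=\int\Phi\left[(-1)^{i+1}\frac{(x-\bar\mu)^\top w+\ell}{\sqrt{(x-\bar\mu)^\top\Omega(x-\bar\mu)}}\right]dP_i(x). \tag{5}$$

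Let $\rho(x,x')$ be the correlation of $(x-\bar\mu)^\top\beta_G$ and $(x'-\bar\mu)^\top\beta_G$. At the point $\bar\mu$ the score is the constant $\ell$. There we read the integrand as the indicator of an error and set $\rho=0$.

**Proposition 1** (Distribution-free performance). *Under Assumptions 1 and 2, the following hold for arbitrary laws $P_0,P_1$ and $i\in\{0,1\}$.*

*(a) For every continuous $f:[0,1]^2\to\mathbb R$,*

$$\mathbb Ef\big(\epsilon_0(\beta_W),\epsilon_1(\beta_W)\big)-\mathbb Ef\big(\epsilon_0(\beta_G),\epsilon_1(\beta_G)\big)\to0 .$$

*(b) The error $\epsilon_i(\beta_W)$ has a deterministic equivalent in probability if and only if $\operatorname{Var}\epsilon_i(\beta_G)\to0$. In that case $\epsilon_i(\beta_W)-\bar\epsilon_i\to_{prob.}0$. For independent $x,x'\sim P_i$,*

$$\operatorname{Var}\epsilon_i(\beta_G)\le\tfrac14\,\mathbb E|\rho(x,x')| .$$

*(c) If $Z_{11}$ has all moments, then for every $\eta>0$,*

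$$\sup_{P_i}\big|\mathbb E\epsilon_i(\beta_W)-\bar\epsilon_i\big|=O(N^{-1/2+\eta}).$$

*The exponent $1/2$ cannot be increased, even for Gaussian $W$.*

The main ingredient is the next statement, proved in Section 3.3.

**Proposition 2** (Normal approximation of the score). *Under Assumptions 1 and 2,*

$$\sup_{x\ne0}\ \sup_{t\in\mathbb R}\left|\mathbb P\Big[\frac{x^\top(\beta_W-w)}{\sqrt{x^\top\Omega x}}\le t\Big]-\Phi(t)\right|\to0 .$$

*If $Z_{11}$ has all moments, the left side is $O(N^{-1/2+\eta})$ for every $\eta>0$. The constant depends only on $\eta$, the law of $Z_{11}$ and the lower bound in (3).*

*Proof of Proposition 1.* (a) By the Weierstrass theorem it suffices to treat monomials. The moment $\mathbb E\,\epsilon_0(\beta)^j\epsilon_1(\beta)^k$ is the probability that $j$ points from $P_0$ and $k$ points from $P_1$, drawn independently, are all misclassified.

For fixed points, this event has the form $\{U^\top\Omega^{-1/2}(\beta-w)\in\mathcal K\}$. Here $U$ has $j+k$ orthonormal columns and $\mathcal K$ is a convex Borel set. By Proposition 2 and the Cramér–Wold device, $U^\top\Omega^{-1/2}(\beta_W-w)$ converges weakly to $\mathcal N(0,I_{j+k})$ along any sequence of such $U$. Weak convergence to this law is uniform over convex Borel sets [13]. The probabilities for $\beta_W$ and $\beta_G$ therefore differ by $o(1)$ uniformly in the points, and we integrate.

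(b) By (a), the means and variances of the two errors agree up to $o(1)$. The errors are bounded, so the equivalence follows. Gebelein's inequality [14] states that functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Applying it to the error indicators at $x$ and $x'$ gives the variance bound.

(c) For the upper bound, integrate Proposition 2 against $P_i$.

For optimality, take Gaussian $W$, $C=I$, $\mu=e_1$ and $\ell=1$, and let $P_0$ be the point mass at $\bar\mu-(p/d)e_1$. Then $w=(d/p)e_1$, so $\bar\epsilon_0=1/2$. Also $\mu^\top\beta_W\sim\mathrm{Beta}(\frac d2,\frac{p-d}2)$. As $p\to\infty$ with $d$ fixed, $N\to d$ and

$$\mathbb E\epsilon_0(\beta_W)=\mathbb P[p\,\mu^\top\beta_W\ge d]\to\mathbb P[\chi^2_d\ge d].$$

The one-term Edgeworth expansion gives $\mathbb P[\chi^2_d\ge d]=\frac12-\frac{1+o(1)}{3\sqrt{\pi d}}$. It remains to let $p$ grow sufficiently fast with $d$. □

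Since the inputs are arbitrary, these statements are uniform over all inputs with large $N$ and a fixed lower bound in (3). They therefore apply to **estimated statistics**, conditionally on any training sample independent of $W$. The sample covariance may be singular, and $N$ can be computed from it.

When the classes have two moments, the formula simplifies and $\kappa$ disappears. Let $\gamma=\delta\|w\|/\sqrt N$. For $x\sim P_i$ and an independent $g\sim\mathcal N(0,1)$, put

$$\mathcal S_i=(x-\bar\mu)^\top w+\ell+\gamma\,\|R(x-\mu_i)\|\,g .$$

**Corollary 1** (Classes with two moments). *In addition to Assumptions 1 and 2, suppose that $P_i$ has mean $\mu_i$ and covariance $\Sigma_i\preceq KC$ for a constant $K$. Suppose also that $\Delta^2=o(N)$ and*

$$\lim_{t\downarrow0}\ \limsup\ \mathbb P\big[|\mathcal S_i|\le t\Delta\big]=0. \tag{6}$$

*Then $\epsilon_i(\beta_W)-\mathbb P[(-1)^i\mathcal S_i<0]\to_{prob.}0$.*

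For the pooled covariance $C=\pi_0\Sigma_0+\pi_1\Sigma_1$ with fixed priors, one can take $K=1/\pi_i$.

*Proof.* We use $\delta\|w\|^2\le\Delta^2$, $\delta RCR\preceq I$ and $\operatorname{tr}\delta RCR=N$. By (4), $\Omega=\gamma^2R^2+RMR$, where $M$ has trace norm $O(\gamma^2)$. For independent $x,x'\sim P_i$, the centered vectors $y=x-\mu_i$ and $y'=x'-\mu_i$ therefore satisfy

$$\mu^\top\Omega\mu+\mathbb E(y^\top\Omega y')^2\lesssim\frac{\Delta^4}N,\qquad \mathbb Ey^\top\Omega y\lesssim\Delta^2,\qquad \mathbb E\big|y^\top\Omega y-\gamma^2\|Ry\|^2\big|\lesssim\frac{\Delta^2}N .$$

Now $x-\bar\mu=y\pm\mu/2$. Given $x$ and $x'$, the covariance matrix of their scores under $\beta_G$ is thus

$$\gamma^2\operatorname{diag}\big(\|Ry\|^2,\|Ry'\|^2\big)+o_P(\Delta^2).$$

Taking matrix square roots couples these scores, to within $o_P(\Delta)$, with two independent copies of $\mathcal S_i$. By (6), the signs agree with probability tending to one. So $\epsilon_i(\beta_G)$ has mean $\mathbb P[(-1)^i\mathcal S_i<0]+o(1)$ and variance $o(1)$, and Proposition 1(b) applies. □

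For $P_i=\mathcal N(\mu_i,C)$, the variable $\delta\|Ry\|^2/N$ has mean one and variance at most $2/N$. Hence $\mathcal S_i$ is asymptotically normal with variance $w^\top Cw+\delta\|w\|^2=\Delta^2$, and we recover (2).

More generally, suppose in Corollary 1 that $\delta\|Ry\|^2/N\to_{prob.}1$, $\Delta\to\Delta_*<\infty$ and $\delta\|w\|^2\to s^2>0$. Then (6) is automatic. Formula (2) holds for all fixed priors exactly when $y^\top w+sg$ converges weakly to $\mathcal N(0,\Delta_*^2)$. Dividing characteristic functions shows that this is equivalent to

$$y^\top w\Rightarrow\mathcal N(0,\Delta_*^2-s^2).$$

For such data, the Gaussian formula is valid only if the ridge score was already asymptotically Gaussian before projection.

### 3.3. Proof of the normal approximation

Fix $\alpha\in(0,1/8]$ and $r\ge2$ with $\mathbb E|Z_{11}|^{2r}<\infty$. Implied constants depend only on $\alpha$, $r$, the entry law and (3), and $N$ is large. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. For a vector, $|\cdot|_4$ is the $\ell^4$ norm.

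We use the following standard bounds for a row $z$ and deterministic $u$ and $M$:

$$\|z^\top u\|_{2r}\lesssim\|u\|,\qquad \Big\|\sum_{j\ne k}M_{jk}z_jz_k\Big\|_{2r}\lesssim\|M\|_F,\qquad \|z^\top Mz-\operatorname{tr}M\|_r\lesssim\|M\|_F. \tag{7}$$

The first two follow from one and two applications of Burkholder's inequality. The third follows from [15, Lemma B.26].

The statement is invariant under rescaling $C$, $x$ and $\mu$. We may thus assume that $\delta=1/d$ and that $u_0=\delta Rx$ and $v_0=\delta R\mu$ are unit vectors. Set

$$Y=\frac{\sqrt N}d\,x^\top(\beta_W-w),\qquad V_0=\Gamma(u_0,v_0)+\kappa\frac Nd\,\Xi(u_0,v_0)\asymp1 .$$

Since $x^\top\Omega x=d^2V_0/N$, we must compare $Y$ with $\mathcal N(0,V_0)$.

#### Step 1. A closed recursion

Let $Z_k$ consist of the first $k$ rows of $Z$. Write $m=m_k=d-k$ and $h=h_k=1/m$. As long as $Z_kCZ_k^\top$ is invertible, define

$$S_k=Z_k^\top(Z_kCZ_k^\top)^{-1}Z_k,\quad C_k=C-CS_kC,\quad x_k=x-CS_kx,\quad \tilde\mu_k=\mu-CS_k\mu,$$

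$$B_k=(I+mC_k)^{-1},\quad A_k=C_kB_k,\quad D_k=A_k-mA_k^2,\quad u_k=B_kx_k,\quad v_k=B_k\tilde\mu_k,$$

with $S_0=0$. Then $0\preceq D_k\preceq A_k\preceq hI$. We also put

$$a_k=\operatorname{tr}A_k,\quad b_k=\operatorname{tr}A_k^2,\quad c_k=\operatorname{tr}D_k,\quad X_k=m(a_k-1),\quad F_k=x^\top S_k\mu+m\,x_k^\top v_k .$$

Thus $a_0=1$, $c_0=N/d$, $F_0=x^\top w$ and $F_d=x^\top\beta_W$.

Let $z$ be row $k+1$, and drop the index $k$ where no confusion arises. Suppose that $m\ge2$ and $q=z^\top Az>0$, and set

$$J=I-\frac{Azz^\top}q,\qquad A'=JA,\qquad L=(I-A')^{-1}J .$$

Note that $0\preceq A'\preceq A$. We claim that

$$A_{k+1}=LA,\qquad D_{k+1}=LDL^\top,\qquad u_{k+1}=Lu,\qquad v_{k+1}=Lv, \tag{8}$$

$$F_{k+1}-F_k=\frac{(z^\top u)(z^\top v)}q-(Ju)^\top Lv, \tag{9}$$

$$X_{k+1}-X_k=\frac{z^\top Dz}q-\operatorname{tr}\big[(I-A')^{-1}JDJ^\top\big]. \tag{10}$$

To see this, let $t=z^\top C_kz\ge q$. Block inversion gives

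$$C_{k+1}=C_k-\frac{C_kzz^\top C_k}t,\qquad x_{k+1}=x_k-\frac{C_kzz^\top x_k}t,\qquad x^\top(S_{k+1}-S_k)\mu=\frac{(z^\top x_k)(z^\top\tilde\mu_k)}t .$$

By the Sherman–Morrison formula, $B'=(I+mC_{k+1})^{-1}$ equals $B+mAzz^\top A/q$. Using $mA=I-B$ and $mAC_k=C_k-A$, we obtain

$$C_{k+1}B'=A',\qquad B'C_kz=\frac tqAz,\qquad B'x_k=u+\frac{Az\,z^\top(x_k-u)}q .$$

It follows that $B'x_{k+1}=Ju$, $B'\tilde\mu_{k+1}=Jv$ and

$$m\,x_{k+1}^\top Jv=m\,x_k^\top v+\frac{(z^\top u)(z^\top v)}q-\frac{(z^\top x_k)(z^\top\tilde\mu_k)}t .$$

Moreover, $B_{k+1}=(I-A')^{-1}B'$ and $mB'-(m-1)B_{k+1}=B'B_{k+1}$. This proves (9) and the formulas for $A$, $u$ and $v$.

Since $JAJ^\top=A'$ and $JA^2J^\top=A'^2$, we have $JDJ^\top=A'-mA'^2$, which gives the formula for $D$. Finally, (10) follows by taking traces in

$$(m-1)A_{k+1}=mA'-(I-A')^{-1}JDJ^\top$$

and using $m\operatorname{tr}A'=ma-1+z^\top Dz/q$.

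By (8), the five matrices

$$A^2,\qquad D,\qquad uu^\top,\qquad vv^\top,\qquad (u+v)(u+v)^\top \tag{11}$$

all evolve by the same rule $M\mapsto LML^\top$.

#### Step 2. The effect of one row

Fix a large $m$, unit vectors $u,v$, and a matrix $0\preceq A\preceq hI$ with $|a-1|\le h^{1-\alpha}$. Then $b\le2h$. Consider the event

$$\mathcal E=\big\{q\ge\tfrac12,\ |z^\top u|\le\sqrt m,\ |z^\top v|\le\sqrt m\big\}.$$

The diagonal part of $q$ is a sum of independent nonnegative variables. By Chernoff's method and $e^{-t}\le1-t+t^2/2$ for $t\ge0$, it falls below $a-1/8$ with probability at most $\exp(-1/(128\,b\,\mathbb EZ_{11}^4))$. The off-diagonal part and the two linear forms are controlled by (7). Hence

$$\mathbb P[\mathcal E^c]\lesssim h^r. \tag{12}$$

Write $\xi=O_r(t)$ if $\|\xi1_{\mathcal E}\|_r\lesssim t$. Call $\xi$ *balanced* if $\xi=O_r(h)$ and $|\mathbb E\xi1_{\mathcal E}|\lesssim h^{3/2}$. By (12), every centered variable with $L^r$ norm $O(h)$ is balanced.

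We have $\|q-1\|_r\lesssim\sqrt h$. So $1/q-1=O_r(\sqrt h)$, and this variable is bounded by one on $\mathcal E$. The Cauchy–Schwarz inequality then shows that

$$z^\top Mz/q-\operatorname{tr}M\ \text{ is balanced whenever $M$ has trace norm }O(h). \tag{13}$$

**Lemma 1.** *In this setting, $\|Lu\|,\|Lv\|\le3$ on $\mathcal E$, and the following hold.*

*(i) For $M\succeq0$ with unit trace, $\operatorname{tr}LML^\top-1-b$ is balanced.*

*(ii) $\Xi(Lu,Lv)-\Xi(u,v)$ is balanced.*

*(iii) The right side of (10) equals $c/a-c+\psi$, where $\psi=O_r(\sqrt{ch})$ and $|\mathbb E\psi1_{\mathcal E}|\lesssim h\sqrt c$.*

*(iv) Let $\chi$ be the right side of (9) on $\mathcal E$, and zero elsewhere. Then*

$$\sqrt m\,|\mathbb E\chi|+\big|\mathbb E\chi^2-\Gamma(u,v)-\kappa\Xi(u,v)\big|+\mathbb E\chi^2\min(1,\sqrt h|\chi|)\lesssim\varepsilon_m .$$

*Here $\varepsilon_m\to0$ does not depend on $p,A,u,v$. If $r\ge4$, then $\varepsilon_m\lesssim h^{1/2-\alpha}$.*

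*Proof.* Put $q_j=z^\top A^jz$, so that $q_j\le h^{j-1}q$. On $\mathcal E$ we have $\|Ju-u\|\le\sqrt{2h}\,|z^\top u|\le\sqrt2$. This gives $\|Lu\|\le3$, and likewise for $v$.

(i) For $M'=JMJ^\top$,

$$\operatorname{tr}M'=1-\frac{2z^\top MAz}q+(z^\top Mz)\frac{q_2}{q^2}.$$

The variable $q_2/q^2-b=(q_2-b)+(q_2/q)(1-q^2)/q$ is $O_r(h^{3/2})$, and it is bounded by $2h$ on $\mathcal E$. Together with (13), this shows that $\operatorname{tr}M'-(1-2\operatorname{tr}AM+b)$ is balanced. Next,

$$\operatorname{tr}A'M'=\operatorname{tr}AM-\frac{2z^\top MA^2z}q+(z^\top Mz)\frac{q_3}{q^2}-\frac{z^\top AM'Az}q=\operatorname{tr}AM+O_r(h^2),$$

where the last term is bounded using $J^\top Az=Az-zq_2/q$. Since $(I-A')^{-2}=I+2A'+O(h^2)$ in operator norm, the terms in $\operatorname{tr}AM$ cancel and (i) follows. The same estimates give

$$\operatorname{tr}\big[(I-A')^{-1}M'\big]=1+O_r(h). \tag{14}$$

(ii) Let $\dot u=Lu-u=-Az(z^\top u)/q+A'Lu$, and define $\dot v$ similarly. Then $\|\dot u\|^2=O_r(h)$. Also

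$$\mathbb E|Az|_4^4\lesssim\sum_j(A^2)_{jj}^2\le\operatorname{tr}A^4\le2h^3,$$

so $\mathbb E|\dot u|_4^21_{\mathcal E}\lesssim h^{3/2}$. For a fixed unit vector $e$,

$$e^\top A'Lu=e^\top Au+e^\top A'\dot u-(e^\top Az)(z^\top Au)/q=e^\top Au+O_r(h^{3/2}).$$

Thus $e^\top\dot u$ is balanced by (13).

Now expand $\Xi(u+\dot u,v+\dot v)$. The linear terms are balanced. The increments are bounded on $\mathcal E$, so Hölder's inequality bounds the higher-order terms by a multiple of $|\dot u|_4^2+|\dot v|_4^2$. Their sum is therefore balanced as well.

(iii) By (14),

$$\psi=\frac{z^\top Dz-c}q+c\Big(\frac1q-\frac1a\Big)+O_r(ch).$$

Since $\|D\|_F^2\le ch$, the first term is $O_r(\sqrt{ch})$. Its mean on $\mathcal E$ is $O(h\sqrt c)$, by Cauchy–Schwarz and (12). The variable

$$\frac1q-\frac1a=-\frac{q-a}{a^2}+\frac{(q-a)^2}{a^2q}$$

is $O_r(\sqrt h)$ and has mean $O(h)$ on $\mathcal E$. As $c\le2$, (iii) follows.

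(iv) Let $\Pi=(z^\top u)(z^\top v)$ and $\varsigma=1_{\mathcal E^c}+|1/q-1|1_{\mathcal E}$. Then $0\le\varsigma\le1$ and $\|\varsigma\|_r\lesssim\sqrt h$. Define

$$\varepsilon_m=h^{1/2-\alpha}+\sup_{p,A,u,v}\Big(\|\Pi\varsigma\|_2+\mathbb E\,\Pi^2\min(1,\sqrt h|\Pi|)\Big).$$

If $r\ge4$, Hölder's inequality bounds the supremum by $O(\sqrt h)$. In general, split each entry into a bounded centered part and a centered part with small $L^4$ norm. The first bound in (7), applied to each part, shows that $\Pi^2$ is uniformly integrable over all unit $u,v$. Hence $\varepsilon_m\to0$.

Polarizing (14) gives $(Ju)^\top Lv=u^\top v+O_r(h)$. Therefore $\|\chi-(\Pi-u^\top v)\|_2\lesssim\varepsilon_m$, and also $|\chi|\lesssim|\Pi|+1$. These facts bound the last two terms in (iv). For the mean, use

$$1_{\mathcal E}(1/q-1)=1-q+O(|q-1|\varsigma)$$

and

$$\mathbb E\,\Pi(q-1)=(a-1)u^\top v+2u^\top Av+\kappa\sum_ju_jv_jA_{jj}=O(h^{1-\alpha}).$$

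They give $|\mathbb E\chi|\lesssim h^{1-\alpha}+\|q-1\|_2\|\Pi\varsigma\|_2\lesssim\sqrt h\,\varepsilon_m$. □

#### Step 3. Stability of the recursion

We run the recursion until $T=d-m_*$, where $m_*=\lceil N^\alpha\rceil$. Define

$$\nu=\frac{dN}{d-N},\qquad n_k=m_k+\nu,\qquad \Lambda_k=\frac{n_0}{n_k},\qquad \lambda_k=\frac\nu{n_k}=\frac Nd\Lambda_k .$$

Then $\nu\ge N$, $b_0=1/n_0$, $c_0=\nu/n_0$ and

$$\lambda_k\le\min(1,N/m_k). \tag{15}$$

Put $\Lambda_k^*=\prod_{j<k}(1+b_j)$, $\theta_k=h_k^{1/2-\alpha}$ and $\Xi_k=\Xi(u_k,v_k)$. Let $\mathcal E_k$ be the event $\mathcal E$ for row $k+1$, with $u_k$ and $v_k$ normalized.

Let $G_k$ be the event that $\mathcal E_0,\dots,\mathcal E_{k-1}$ occur and that, for all $j\le k$ and all five matrices $M$ in (11),

$$|X_j|\le m_j^\alpha,\qquad \Big|\frac{\operatorname{tr}M_j}{\Lambda_j^*}-\operatorname{tr}M_0\Big|\le\theta_j\operatorname{tr}M_0,\qquad |\Xi_j-\Xi_0|\le\theta_j\Lambda_j^2. \tag{16}$$

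On $G_k$, Lemma 1 applies conditionally on $Z_k$. Moreover,

$$a_k=c_k+mb_k=(1+O(\theta_k))\Lambda_k^*(c_0+mb_0)=(1+O(\theta_k))\Lambda_k^*/\Lambda_k .$$

Since $|a_k-1|\le\theta_k$, we conclude that on $G_k$,

$$\operatorname{tr}M_k=(1+O(\theta_k))\Lambda_k\operatorname{tr}M_0,\qquad b_k=\frac{1+O(\theta_k)}{n_k},\qquad c_k\asymp\lambda_k. \tag{17}$$

**Lemma 2.** $\mathbb P[G_T^c]\lesssim(N^{-\alpha^2}\log N)^r$.

*Proof.* Consider the increments of $\operatorname{tr}M_j/(\Lambda_j^*\operatorname{tr}M_0)$ for each nonzero $M_0$, and the variables $(\Xi_{j+1}-\Xi_j)/\Lambda_j^2$. Set all of them to zero outside $G_j\cap\mathcal E_j$. By Lemma 1(i) and (ii), each has conditional $L^r$ norm $O(h_j)$ and conditional mean $O(h_j^{3/2})$.

For any one of these sequences, let $Q_k$ be the largest absolute partial sum up to time $k$. The inequalities of Burkholder and Doob give

$$\|Q_k\|_r\lesssim\Big(\sum_{j<k}h_j^2\Big)^{1/2}+\sum_{j<k}h_j^{3/2}\lesssim\sqrt{h_k}.$$

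Apply Markov's inequality on dyadic ranges of $m_k$. Outside an event of probability $O(m_*^{-\alpha r})$, we get $Q_k\le\theta_k/2$ for all $k\le T$. This controls the second condition of (16). It also controls the third, by summation by parts, because $\Lambda_j$ increases.

For the first condition, Lemma 1(iii) gives, on $G_j\cap\mathcal E_j$,

$$X_{j+1}=(1-h_jc_j/a_j)X_j+\psi_j,\qquad X_0=0 .$$

Set $\psi_j=0$ elsewhere. The coefficient of $X_j$ lies in $[0,1]$. Summing from the last change of sign shows that $|X_{j+1}|$ is at most twice the largest absolute partial sum of the $\psi$'s. By (15) and (17), this maximum has $L^r$ norm at most a constant times

$$\Big(\sum_j\lambda_jh_j\Big)^{1/2}+\sum_jh_j\sqrt{\lambda_j}\lesssim\log N .$$

It therefore exceeds $m_*^\alpha/2$ with probability $O((m_*^{-\alpha}\log N)^r)$.

Finally, $\sum_j\mathbb P[G_j\cap\mathcal E_j^c]\lesssim m_*^{1-r}$ by (12). Outside all these exceptional events, $G_T$ holds by induction on $k$. □

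#### Step 4. Gaussian comparison

Define

$$Y_k=\frac{\sqrt N}d(F_k-F_0),\qquad \sigma_k^2=\frac{m_k\lambda_k}N,\qquad \Gamma_k=\frac{\Gamma(u_k,v_k)}{\Lambda_k^2},\qquad V_k=\sigma_k^2\Gamma_k+\kappa\frac{Nm_k}{d^2}\Xi_k .$$

The variable $V_k$ predicts the variance still to come, and it agrees with the earlier $V_0$ at $k=0$. On $G_k$, (16) and (17) give

$$\frac{V_k}{\sigma_k^2}=\Gamma_0+\kappa\frac Nd\frac{\Xi_0}{\Lambda_k}+O(\theta_k)\asymp1, \tag{18}$$

because the main term lies between $V_0$ and $\Gamma_0$.

For a parameter $\tau\in[0,1]$ chosen below, put

$$s_k^2=V_k+\tau^2,\qquad H_k(t)=\mathbb E\Big[1_{G_k}\Phi\Big(\frac{t-Y_k}{s_k}\Big)\Big],\qquad \Upsilon=\max_{k\le T}\sup_t|H_k(t)-H_0(t)| .$$

Fix $k<T$, work on $G_k$, and let $\mathbb E_k$ denote expectation given $Z_k$. Set

$$\xi=1_{\mathcal E_k}\frac{Y_{k+1}-Y_k}{s_k},\qquad \zeta=1_{\mathcal E_k}\frac{V_{k+1}-V_k}{s_k^2},\qquad \omega^2=\frac{\lambda_k^2}N=\sigma_k^2\lambda_kh .$$

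By (9), $\xi=(\omega/s_k)(\|u_k\|\|v_k\|/\Lambda_k)\chi$, with $\chi$ as in Lemma 1(iv). Since $\sigma_k^2-\sigma_{k+1}^2=\omega^2(1+O(h))$, we also have

$$V_{k+1}-V_k=-\omega^2\Big(\Gamma_k+\kappa\frac{\Xi_k}{\Lambda_k^2}+O(h)\Big)+\sigma_{k+1}^2(\Gamma_{k+1}-\Gamma_k)+\kappa\,\sigma_{k+1}^2\lambda_{k+1}\frac{\Xi_{k+1}-\Xi_k}{\Lambda_{k+1}^2}. \tag{19}$$

The last fraction is balanced, by Lemma 1(ii).

For the middle term, $\Gamma_k$ is a quadratic polynomial in $\|u_k\|^2/\Lambda_k$, $\|v_k\|^2/\Lambda_k$ and $\|u_k+v_k\|^2/\Lambda_k$. In one step, each of these is multiplied by $(1+b_k+\text{balanced})(1-1/n_k)$, and its increment is bounded on $\mathcal E_k$. By (17), $1_{\mathcal E_k}(\Gamma_{k+1}-\Gamma_k)$ therefore has conditional $L^2$ norm $O(h)$ and conditional mean $O(h^{3/2-\alpha})$.

By Lemma 1(iv), the first term of (19) cancels the leading part of $s_k^2\mathbb E_k\xi^2$. We obtain $\mathbb E_k\xi^2\lesssim h$, $\mathbb E_k\zeta^2\lesssim h^2$ and

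$$|\mathbb E_k\xi|+|\mathbb E_k(\xi^2+\zeta)|+\mathbb E_k\min(\xi^2,|\xi|^3)\lesssim\eta_k:=h^{3/2-\alpha}+\varepsilon_mh\sqrt{\lambda_k}\,\frac{\sigma_k}{\sigma_k+\tau}. \tag{20}$$

Now replace $\zeta$ by $\zeta1_{\{|\zeta|\le1/2\}}$. This changes its mean by $O(h^2)$, so (20) still holds. By (18), it changes nothing on $G_{k+1}$.

Let $\phi=\Phi'$. For $|\zeta|\le1/2$ and all real $y$ and $\xi$,

$$\Big|\Phi\Big(\frac{y-\xi}{\sqrt{1+\zeta}}\Big)-\Phi(y)+\phi(y)\xi-\frac{\phi'(y)}2(\xi^2+\zeta)\Big|\lesssim\frac{\min(\xi^2,|\xi|^3)+|\xi\zeta|+\zeta^2}{1+y^2}.$$

For $|\xi|\le1$ this is Taylor's formula. For $|\xi|>1$, the difference of the two values of $\Phi$ and each remaining term are $O(\xi^2/(1+y^2))$. This follows by treating $|y|\le2|\xi|$ and $|y|>2|\xi|$ separately. Taking $y=(t-Y_k)/s_k$ yields

$$|H_{k+1}(t)-H_k(t)|\lesssim\mathbb P[G_k\setminus G_{k+1}]+\eta_k\,\mathbb E\frac{1_{G_k}}{1+y^2}. \tag{21}$$

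On $G_k$ we have $s_k\asymp l:=\sigma_k+\tau$. The function $H_0$ has a bounded derivative. Hence, for every $t'$,

$$\mathbb P\big[G_k,\ |Y_k-t'|\le l\big]\lesssim H_k(t'+2l)-H_k(t'-2l)\lesssim\Upsilon+l .$$

Summing over intervals of length $l$ bounds the expectation in (21) by $O(\Upsilon+l)$. We then sum (21) over $k$. If $\sum_k\eta_k\to0$, the terms containing $\Upsilon$ on the right can be absorbed, and

$$\Upsilon\lesssim\mathbb P[G_T^c]+\sum_{k<T}\eta_k(\sigma_k+\tau). \tag{22}$$

#### Step 5. The remaining rows and conclusion

Work on $G_T$, and let $Z'$ hold the last $m_*$ rows. By (17), $b_T\lesssim1/N$, so $m_*\|A_T\|\le1/2$. Since $B_T=I-m_*A_T$, it follows that $\|x_T\|^2,\|\tilde\mu_T\|^2\lesssim\Lambda_T$. By (7),

$$\mathbb E_T\|Z'A_TZ'^\top-a_TI\|_F^2\lesssim m_*^2/N .$$

Outside an event of probability $O(m_*^2/N)$, we thus have $Z'C_TZ'^\top\succeq Z'A_TZ'^\top\succeq I/2$. In that case $ZCZ^\top$ is invertible, and block inversion gives

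$$|x^\top\beta_W-F_T|\le2\|Z'x_T\|\,\|Z'\tilde\mu_T\|+m_*|x_T^\top v_T| .$$

The right side has conditional $L^r$ norm $O(m_*\Lambda_T)$, and $\sqrt N\Lambda_T/d\le N^{-1/2}$. So $|Y-Y_T|\le m_*^2/\sqrt N$ outside a further event of probability $O(m_*^{-r})$.

For an independent standard normal $g$, we have $H_T(t)=\mathbb P[G_T,\ Y_T+s_Tg\le t]$, where $s_T\lesssim\sqrt{m_*/N}+\tau$. The variable $s_T|g|$ exceeds $m_*^2/\sqrt N+\sqrt\tau$ with probability $O(m_*^{-r}+\tau)$. Since $H_0(t)=\Phi(t/\sqrt{V_0+\tau^2})$,

$$\sup_t\big|\mathbb P[Y\le t]-\Phi(t/\sqrt{V_0})\big|\lesssim\Upsilon+\mathbb P[G_T^c]+\frac{m_*^2}{\sqrt N}+m_*^{-r}+\sqrt\tau. \tag{23}$$

*Four moments.* Take $r=2$, $\alpha=1/8$ and $\tau^2=\sup_{m\ge m_*}\varepsilon_m$, which tends to zero. By (15),

$$\sum_kh_k\sqrt{\lambda_k}\,\sigma_k=N^{-1/2}\sum_k\lambda_km_k^{-1/2}\lesssim1 .$$

Hence $\sum_k\eta_k\lesssim m_*^{-3/8}+\tau\to0$. By (22) and Lemma 2, the right side of (23) tends to zero.

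*All moments.* Take $r=\alpha^{-2}$ and $\tau=0$. Then $\eta_k\lesssim h_k^{3/2-\alpha}$, so $\sum_k\eta_k\to0$. As $\sigma_k^2\le\min(1,m_k/N)$, we have $\sum_k\eta_k\sigma_k\lesssim N^{-1/2+\alpha}$. Lemma 2 gives $\mathbb P[G_T^c]\lesssim(\log N)^r/N$. Thus (23) is $O(N^{-1/2+2\alpha})$, with $\alpha$ arbitrarily small.

No bound depends on $x$, so Proposition 2 is proved. □

### 3.4. Examples

The numerical values below are evaluations of the limiting formulas.

**Independent bounded features.** Let $C=I$, $\mu=ae_1$ with $a>0$, $\pi_0=\pi_1$ and $d/p\to c\in(0,1)$. Let $x-\mu_i$ have independent random signs as coordinates. Then $R=(d/p)I$, and $\mathcal S_0$ converges in law to $ca^2/2\pm ca+a\sqrt{c(1-c)}\,g$ with a fair sign. Corollary 1 gives

$$\epsilon_i(\beta_W)\to_{prob.}\frac12\sum_\pm\Phi\Big[-\sqrt{\frac c{1-c}}\Big(\frac a2\pm1\Big)\Big].$$

Formula (2) would give $\Phi[-a\sqrt c/2]$. For $a=3$ and $c=0.9$, the true limit is $0.033$ and the Gaussian prediction is $0.077$. The relaxation suggested in the footnote of [1] therefore fails without further conditions.

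For $a=1$ and $c=1/2$, the limit is $0.379$, while unprojected LDA has error $1/2$. So a random projection can improve LDA even when the statistics are known.

**General data.** For the point mass in the proof of Proposition 1(c), $\epsilon_0(\beta_W)$ is asymptotically a fair Bernoulli variable. A deterministic limit thus cannot hold for all laws. For $C=I$, $\mu=e_1$ and $x-\bar\mu$ parallel to $e_1$, the variance in (5) is proportional to $2+\kappa(1-d/p)$. Gaussian and sign projections can therefore have different limiting errors, which Corollary 1 rules out under its hypotheses.

**The growth condition.** Let $p=2d$ and let $W$ be Gaussian. Let $C$ be diagonal with $d-1$ entries equal to $1$, then two equal to $t$, then $d-1$ equal to $t^2$. Take $\mu=\sqrt t\,e_d$.

As $t\to0$, we have $N\to1/2$. The row space of $WC^{1/2}$ tends to the span of $e_1,\dots,e_{d-1}$ and a uniformly distributed direction in the plane of $e_d,e_{d+1}$. Hence $\mu^\top\beta_W$ tends in law to $\mathrm{Beta}(\frac12,\frac12)$.

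If $t$ decreases fast enough with $d$, the equal-prior error $\Phi[-\frac12(\mu^\top\beta_W)^{1/2}]$ for Gaussian classes stays random. Bounds on $\|\mu\|$ and $\|C\|$ therefore cannot replace Assumption 1, even in (2).

## 4. CONCLUSIONS AND FUTURE WORKS

For any data distribution, the error of projected LDA has asymptotically the law of the error of a ridge discriminant perturbed by Gaussian noise with covariance (4). This gives a formula for the mean error with an optimal rate exponent, and an exact criterion for a deterministic equivalent.

Three questions remain open. The rate in Proposition 1(c) loses a factor $N^{o(1)}$ and concerns only the mean error. Estimated statistics are treated conditionally on the training sample, and averaging over that sample would require a model for the data. It would also be useful to cover structured projections and more than two classes.
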